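\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{A Simple Pathwise Proof of the M-UCB Regret Bound\\ for Piecewise-Stationary Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitored UCB (M-UCB) is a bandit algorithm that restarts UCB whenever a sliding-window test reports a change in the rewards. We give a short proof of its regret bound, due to Cao, Wen, Kveton and Xie, under the original assumption and with slightly smaller constants. One union bound controls the noise in all windows. One deterministic inequality then replaces the analysis of detection probabilities, conditional delays and renewals. The proof also covers a case that the original argument omits, in which a change arrives before the window has refilled.
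\end{abstract}

\section{Introduction}

A multi-armed bandit is a sequential decision problem in which an agent pulls one of $K$ arms at each of $T$ time steps and sees only the reward of that arm. It is piecewise-stationary if the horizon splits into $M$ unknown segments, on each of which the reward distributions are fixed. For this model, Cao et al.~\cite{cao} introduced M-UCB and gave an explicit regret bound, which is $\tilde O(\sqrt{MKT})$ after tuning when the changes have at least a fixed size.

Their proof estimates the probability of a false alarm through interleaved geometric variables, then the conditional probability of a detection, then the conditional expected delay. It joins these estimates to the UCB analysis by a recursion of conditional expectations, with one level for each change.

We show that these steps can be dropped. The test statistic is a signal plus noise, and with high probability the noise never exceeds the threshold. On this single event, an alarm proves that there is a signal, and silence proves that the signal is small. This locates every restart. We never condition on a successful detection, and the only outside result we use is Hoeffding's lemma.

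Three short lemmas give the tuned bound, and also the full theorem when the segments are half as long again as \cite{cao} requires. Under the exact assumption of \cite{cao}, a slow detection can delay the next one, and the delay estimate used there can fail. We handle this case by a fourth, deterministic lemma, so the theorem holds as stated.

Section~\ref{sec:lit} discusses earlier proofs, and Sections~\ref{sec:model} and~\ref{sec:alg} fix the model and the algorithm. Section~\ref{sec:main} states the theorem and the lemmas. Section~\ref{sec:example} illustrates the omitted case, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Literature Review}
\label{sec:lit}

Algorithms for piecewise-stationary bandits either forget old rewards passively \cite{garivier} or restart after detecting a change \cite{liu,cao}. The closest successors of \cite{cao} keep its pattern of one detection event per change. Li et al.~\cite{li24,li26} combine the same detector with diminishing exploration, and bound false alarms and delays conditionally on the previous detection. Besson et al.~\cite{besson} use a likelihood-ratio detector, and \cite{huang,gerogiannis} make that analysis modular. These works study other algorithms and do not give the bound of \cite{cao}. Huang et al.~\cite{huang} point out that a late detection can leave too few samples for the next one. Like \cite{besson}, they exclude this by a spacing condition.

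Arguing pathwise on one concentration event is a familiar method, used for instance for AdSwitch \cite{adswitch}. Gafni et al.~\cite{gafni} apply it to a CUSUM detector and observe that silence bounds the noiseless statistic by twice the threshold. Our Lemma~\ref{lem:alarm}(b) is the same principle for the sliding window. Lemma~\ref{lem:ucb} is standard: it combines the confidence bounds of \cite{auer} with the counting argument of \cite[Lemma~8.2]{ls}. What we add is that this method recovers the exact bound of \cite{cao}, together with the accounting \eqref{eq:Ri} and Lemma~\ref{lem:short}, which make extra spacing unnecessary.

\section{Problem Formulation}
\label{sec:model}

\subsection{Piecewise-Stationary Bandit}

The rewards $X_{k,t}\in[0,1]$, for $1\le k\le K$ and $1\le t\le T$, are independent with means $\mu_{k,t}$. We take $K\ge2$, since otherwise there is no regret. There are change-points $0=\nu_0<\nu_1<\dots<\nu_M=T$ such that $\mu_{k,t}=\mu_k^i$ on the $i$th segment $(\nu_{i-1},\nu_i]$. Write $T_i=\nu_i-\nu_{i-1}$ and $\mu_*^i=\max_k\mu_k^i$. The gaps and, for $i<M$, the sizes of the changes are
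\[
\Delta_k^{(i)}=\mu_*^i-\mu_k^i,\qquad
\delta_k^{(i)}=|\mu_k^{i+1}-\mu_k^i|,\qquad
\delta^{(i)}=\max_k\delta_k^{(i)}.
\]

\subsection{Regret}

If $A_t$ is the arm pulled at step $t$, the regret is
\[
\mathcal R(T)=\E\sum_{t=1}^T\Big(\max_k\mu_{k,t}-\mu_{A_t,t}\Big).
\]

\section{M-UCB Algorithm}
\label{sec:alg}

The algorithm of \cite{cao} has an even window length $w=2h$, a threshold $b>0$ and an exploration rate $\gamma\in(0,1]$. Put $p=\lfloor K/\gamma\rfloor$. Let $\tau$ be the time of the latest alarm, initially $0$, and let $n_k$ count the samples of arm $k$ stored since then. Step $t$ has two parts.

\begin{enumerate}
\item If $t-\tau\equiv k\pmod p$ for some $k\in\{1,\dots,K\}$, pull arm $k$. We call this pull \emph{forced}.\footnote{We read the residue in the pseudocode of \cite{cao} as lying in $\{1,\dots,p\}$, since there is no arm $0$.} Otherwise pull an arm that maximizes
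\[
\UCB_k=(\text{average of the stored samples of arm }k)+\sqrt{2\log(t-\tau)/n_k}.
\]
\item Store the reward. If $n_{A_t}\ge w$, split the last $w$ samples of $A_t$ into an older and a newer half. If the two sums differ by more than $b$, raise an \emph{alarm}: set $\tau=t$ and erase the samples of all arms.
\end{enumerate}

Let $\tau_0=0$, and let $\tau_i$ be the time of the $i$th alarm, or $T$ if there is no such alarm. We call $(\tau_{i-1},\tau_i]$ the $i$th \emph{epoch}. Any $p$ consecutive steps of an epoch contain exactly one forced pull of each arm.

\section{Near Optimality of M-UCB}
\label{sec:main}

We use the assumption of \cite{cao} unchanged. Set
\[
L=w\lceil K/\gamma\rceil,\qquad
\delta_0=2\sqrt{\log(2KT^2)/w}+2\sqrt{\log(2T)/w}.
\]

\begin{assu}
\label{assu}
(a) $M<\lfloor T/L\rfloor$, and $T_i>L$ for all $i\le M$. (b) $\delta^{(i)}\ge\delta_0$ for all $i<M$.
\end{assu}

\begin{theorem}
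\label{thm}
Under Assumption~\ref{assu}, M-UCB with $b=[w\log(2KT^2)/2]^{1/2}$ satisfies
\begin{equation}
\label{eq:strong}
\mathcal R(T)\le\sum_{i=1}^M\sum_{k:\Delta_k^{(i)}>0}\Big(\frac{8\log T}{\Delta_k^{(i)}}+\Delta_k^{(i)}\Big)
+\gamma T+\frac K\gamma\sum_{i=1}^{M-1}\Big(\frac{2b}{\delta^{(i)}}+3\sqrt w\Big)+2M.
\end{equation}
In particular, it satisfies the bound of \cite[Theorem~1]{cao}:
\begin{equation}
\label{eq:orig}
\mathcal R(T)\le\sum_{i=1}^M\tilde C_i+\gamma T
+\sum_{i=1}^{M-1}\frac{2K\min\big(w/2,\ \lceil b/\delta^{(i)}\rceil+3\sqrt w\big)}{\gamma}+3M,
\end{equation}
where $\tilde C_i=8\sum_{k:\Delta_k^{(i)}>0}\log T/\Delta_k^{(i)}+(1+\pi^2/3+K)\sum_k\Delta_k^{(i)}$.
\end{theorem}

Substituting for $\gamma$ in \eqref{eq:orig} gives the tuned bound of \cite[Corollary~1]{cao}.

\begin{corollary}
\label{cor}
Let $M\ge2$, $0<\delta\le\min_i\delta^{(i)}$ and $H=\min(w/2,\lceil b/\delta\rceil+3\sqrt w)$. If the hypotheses of Theorem~\ref{thm} hold with $\gamma=\sqrt{(M-1)KH/(2T)}$, then
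$\mathcal R(T)\le\sum_i\tilde C_i+4\sqrt{(M-1)KHT}+3M$.
\end{corollary}

\subsection{Proof Outline of Theorem~\ref{thm}}

We first record the sizes of the parameters. Put $a=\sqrt{h\log(2T)}$. Since $2\le K\le T$, we have $(2T)^2\le2KT^2\le(2T)^3$, and so
\begin{equation}
\label{eq:ab}
\sqrt2\,a\le b\le\sqrt3\,a,\qquad h\delta_0=\sqrt2\,(a+b)>2b.
\end{equation}
If $M\ge2$, then $\delta_0\le1$ forces $w\ge16\log(2T)$, while $T\ge3L\ge6w\ge12$. Hence
\begin{equation}
\label{eq:size}
w>50,\qquad \log T>5,\qquad b>3\qquad\text{when }M\ge2.
\end{equation}

Let $\xi_t=X_{A_t,t}-\mu_{A_t,t}$ be the noise. For each $t$, take the first $w$ pulls of arm $A_t$ from step $t$ on, ignoring alarms and stopping at $T$. Let $W_t$ be the sum of their noises, with a minus sign on the first $h$. Define
\[
W=\max_t|W_t|,\qquad G=\{W\le b\},\qquad \zeta=(W-a)_+ .
\]
The first lemma is all the probability that the detector needs.

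\begin{lemma}[Window noise]
\label{lem:noise}
$\Prob(G^c)\le1/(KT)$ and $\E\zeta\le\sqrt{\pi w/8}$.
\end{lemma}

Next we locate the alarms. Put $B=a+b+\zeta$, so that $B\ge b+W$. Put $m_i=\lfloor B/\delta^{(i)}\rfloor+1$ and $m=\max_{i<M}m_i$, with $m=0$ if $M=1$. On $G$ we have $B\le2b<h\delta_0$ by \eqref{eq:ab}, and therefore $m\le h$.

\begin{lemma}[Alarm times]
\label{lem:alarm}
On $G$ there are exactly $M-1$ alarms, and the following hold for $1\le i<M$.
\begin{enumerate}
\item[(a)] $\tau_{i-1}+hp\le\nu_i<\tau_i\le\max(\nu_i+m_ip,\ \tau_{i-1}+wp)\le\nu_i+mp$.
\item[(b)] Suppose that after a step $t\in[\nu_i,\tau_i)$ arm $k$ has at least $w$ stored samples, of which $j$ were drawn after $\nu_i$. Then $\min(j,h)\,\delta_k^{(i)}\le B$.
\end{enumerate}
\end{lemma}

Then we treat UCB. Fix $i$, and let $N_k(n)$ be the total noise of the first $n$ pulls of arm $k$ after $\tau_{i-1}$, again ignoring alarms and stopping at $T$. For $s>K$, call step $\tau_{i-1}+s$ \emph{unlucky} if $|N_k(n)|>\sqrt{2n\log s}$ for some $k$ and some $1\le n\le s$. A pull in epoch $i$ is \emph{regular} if it is neither forced nor unlucky. At a regular pull, every arm satisfies
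\begin{equation}
\label{eq:index}
\bar\mu_k\le\UCB_k\le\bar\mu_k+\sqrt{8\log T/n_k},
\end{equation}
where $\bar\mu_k$ is the average of the true means of its stored samples. Let $Q_i$ count the unlucky steps, let $u_k$ count the regular pulls of arm $k$ in $(\tau_{i-1},\nu_i]$, and put $U_i=\sum_ku_k\Delta_k^{(i)}$.

\begin{lemma}[UCB before the change]
\label{lem:ucb}
With $c_T=2\log T+\sqrt{\pi\log T}+\frac12$,
\[
\E Q_i\le\frac12,\qquad \E[U_i\mathbb I\{G\}]\le\sum_{k:\Delta_k^{(i)}>0}\frac{c_T}{\Delta_k^{(i)}}.
\]
\end{lemma}

\begin{remark}
These three lemmas suffice for Corollary~\ref{cor}: every delay is at most $mp$, which gives Theorem~\ref{thm} with each $\delta^{(i)}$ replaced by the smallest one. They also give Theorem~\ref{thm} itself if all $T_i\ge3L/2$, because the maximum in Lemma~\ref{lem:alarm}(a) is then $\nu_i+m_ip$.
\end{remark}

In general, an epoch with delay above $m_ip$ lasts at most $wp$ steps, so it is shorter than its segment. To exploit this, we compare the loss of the agent in \emph{epoch} $i$ with the loss of the best arm in \emph{segment} $i$:
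\begin{equation}
\label{eq:Ri}
R_i=\sum_{\tau_{i-1}<t\le\tau_i}(1-\mu_{A_t,t})-T_i(1-\mu_*^i).
\end{equation}
On $G$ the $M$ epochs partition the horizon, so $\sum_iR_i$ is the regret of the sample path. A short epoch now competes only with the old optimum $\mu_*^i$. By Lemma~\ref{lem:alarm}(b), the arms it pulls often cannot have lost much at the change.

\begin{lemma}[Short epochs]
\label{lem:short}
On $G$, if $i<M$ and $\tau_i\le\tau_{i-1}+wp$, then
\[
R_i\le\tfrac83U_i+Kw+p\,(2b+4\zeta+2)+2Q_i+1.
\]
\end{lemma}

Theorem~\ref{thm} follows by adding the $R_i$ and taking one expectation.

\section{An Example of Inherited Delay}
\label{sec:example}

The term $\tau_{i-1}+wp$ in Lemma~\ref{lem:alarm}(a) cannot be removed. Take $K=2$, $\gamma=1$, $T=8w$, $\nu_1=2w+2$ and $\nu_2=4w+4$, with $w$ large. Let the rewards be deterministic: arm $1$ is constant, and arm $2$ pays $\delta_0$, $0$ and $1$ on the three segments. Assumption~\ref{assu} holds.

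The arms alternate, so $\tau_1>\nu_1+2b/\delta_0\ge\nu_1+0.4w$. Arm $2$ is not tested again until step $\tau_1+2w$. Thus $\tau_2-\nu_2>0.4w-2$.

The proof in \cite{cao} bounds this delay by the corresponding summand of \eqref{eq:orig}, which here is $O(\sqrt{w\log w})$. Its renewal step does not account for the part of a segment used up by the previous delay. So \eqref{eq:orig} cannot be proved by bounding each delay by its own summand, which is why we need Lemma~\ref{lem:short}.

\section{Conclusion}
\label{sec:conc}

The regret bound of M-UCB follows from one union bound for the detector, a standard count for UCB, and deterministic bookkeeping. The bound holds in its original form, with the individual change sizes $\delta^{(i)}$, even though the individual delays need not obey it.

\appendix

\section{Detailed Proofs of Theorem~\ref{thm}}
\label{sec:proofs}

Hoeffding's lemma \cite{hoeffding} states that $\E e^{\lambda Y}\le e^{\lambda^2/8}$ if $Y$ is centered and lies in an interval of length $1$. Let each $\epsilon_t\in\{-1,0,1\}$ be determined by $A_t$ and the history before step $t$, with at most $n$ of them nonzero. Then $\exp\sum_{s\le t}(\lambda\epsilon_s\xi_s-\lambda^2\epsilon_s^2/8)$ is a supermartingale. Markov's inequality with $\lambda=4z/n$ gives
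\begin{equation}
\label{eq:hoeffding}
\Prob\Big(\sum_t\epsilon_t\xi_t\ge z\Big)\le e^{-2z^2/n}\qquad(z\ge0).
\end{equation}
This applies to $\pm W_t$ with $n=w$. It also applies to $\pm N_k(n)$, because $\tau_{i-1}$ is a stopping time.

\subsection{Proof of Lemma~\ref{lem:noise}}

By \eqref{eq:hoeffding} and a union bound, $\Prob(W\ge z)\le2Te^{-z^2/h}$. Taking $z=b$ gives the first claim. For $z>0$ we get $\Prob(\zeta\ge z)\le2Te^{-(a+z)^2/h}\le e^{-z^2/h}$, and integrating gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:alarm}}

Suppose inductively that $\nu_{i-1}\le\tau_{i-1}\le\nu_{i-1}+mp$, as is true for $i=1$. Up to step $\nu_i$, all stored samples come from segment $i$. Every test statistic is then at most $W\le b$, so no alarm occurs in $(\tau_{i-1},\nu_i]$. For $i=M$ this finishes the proof.

Let $i<M$. Since $T_i>wp$ and $m\le h$, we have $\nu_i-\tau_{i-1}\ge hp$. So every arm has at least $h$ stored samples at time $\nu_i$.

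Let $t\in[\nu_i,\nu_{i+1}]$, and suppose that no alarm occurs in $(\tau_{i-1},t]$. Let arm $k$ have at least $w$ samples after step $t$, of which $j\ge1$ are post-change. Consider its $\min(j,h)$-th post-change pull. The arm had at least $w$ samples after that pull, so a test was run. All post-change samples lay in the newer half of the window, so
\[
\min(j,h)\,\delta_k^{(i)}-W\le\text{test statistic}\le b.
\]
Hence $\min(j,h)\,\delta_k^{(i)}\le B$, which is also true for $j=0$.

Now take $t=\max(\nu_i+m_ip,\tau_{i-1}+wp)$. By the induction hypothesis, $t\le\nu_i+mp<\nu_{i+1}$. Without an alarm in $(\tau_{i-1},t]$, every arm would have at least $w$ samples and $\min(j,h)\ge m_i$. This would give $m_i\delta^{(i)}\le B$, contrary to the definition of $m_i$. So the $i$th alarm occurs in $(\nu_i,t]$, which proves (a), (b) and the induction step. \qed

\subsection{Proof of Lemma~\ref{lem:ucb}}

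By \eqref{eq:hoeffding}, $\E Q_i\le\sum_{s>K}2Ks\cdot s^{-4}\le1/K\le1/2$.

Let $\Delta=\Delta_k^{(i)}>0$ and $y_0=\sqrt{2\log T}$. On $G$, each pull counted by $u_k$ has $\UCB_k\ge\mu_*^i$, by \eqref{eq:index} for a best arm. Hence $N_k(n)\ge n\Delta-y_0\sqrt n$ for $n=n_k\ge1$. Different pulls have different $n$. By \eqref{eq:hoeffding}, and because the summand below is nonincreasing in $n$,
\[
\E[u_k\mathbb I\{G\}]\le\sum_{n\ge1}e^{-2(\Delta\sqrt n-y_0)_+^2}
\le\frac1{\Delta^2}\int_0^\infty2y\,e^{-2(y-y_0)_+^2}\,dy=\frac{c_T}{\Delta^2}.
\]
Multiply by $\Delta$ and sum over the arms. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

Drop the superscript $(i)$ and put $\theta=B/h$. Call $\mu_*^i-\mu_{A_t,t}$ the \emph{cost} of step $t$. It is at most $1$. The epoch has at most $wp<T_i$ steps, so $R_i$ is at most its total cost. Thus $R_i\le1+\sum_kS_k$, where $S_k$ is the cost of the pulls of arm $k$ in $(\tau_{i-1},\tau_i)$. All counts below refer to this open interval.

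Arm $k$ has $u_k$ regular pulls before the change and, say, $v_k$ after it. It has at most $w+q_k$ other pulls, where $q_k$ counts its unlucky pulls. By Lemma~\ref{lem:alarm}(a),
\begin{equation}
\label{eq:uv}
\sum_kv_k\le m(p-K)\le h(p-K)\le\sum_ku_k+Q_i.
\end{equation}

Call an arm \emph{full} if it has at least $w$ pulls. If no arm is full, then $\sum_kS_k\le Kw$ and we are done. By Lemma~\ref{lem:alarm}(b) at time $\tau_i-1$, a full arm $k$ satisfies
\begin{equation}
\label{eq:drift}
j\delta_k\le\theta\max(j,h)\quad\text{for every $j$ up to its number of post-change pulls.}
\end{equation}
Let $r$ be a full arm of smallest gap. It has at least $h$ pre-change samples, so \eqref{eq:drift} gives $\bar\mu_r\ge\mu_*^i-\Delta_r-\theta$ throughout. Put $\eta=\Delta_r+\frac85\theta$. We claim that every arm satisfies
\begin{equation}
\label{eq:arm}
S_k\le w+q_k+2b+\big(\tfrac83\Delta_k-\Delta_r\big)u_k+\eta v_k.
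\end{equation}

\emph{Case 1: $k$ is not full.} Then $S_k\le\Delta_ku_k+(w-u_k)$, and $\Delta_r\le1$ gives \eqref{eq:arm}.

\emph{Case 2: $k$ is full and $\Delta_r\le\Delta_k\le\Delta_r+\frac35\theta$.} We have $S_k\le w+q_k+\Delta_ku_k+(\Delta_k+\delta_k)v_k$. By \eqref{eq:drift}, $\delta_kv_k\le\theta v_k+B\le\theta v_k+2b$, and \eqref{eq:arm} follows.

\emph{Case 3: $k$ is full and $\Delta_k>\Delta_r+\frac35\theta$.} Here $\frac83\Delta_k-\Delta_r\ge\eta$, so it suffices to show
\[
S_k\le w+q_k+2b+\eta(u_k+v_k).
\]
This is clear if $k$ has no regular pull. Otherwise, let $n$ pulls of $k$ precede its last regular pull. At that step $\UCB_k\ge\UCB_r$, so by \eqref{eq:index} those $n$ pulls cost at most
\[
(\Delta_r+\theta)n+\sqrt{8n\log T}\ \le\ \eta n+\frac{10\log T}{3\theta}\ \le\ \eta n+\tfrac53b.
\]
We used the AM--GM inequality, and then $\theta\ge b/h$ and $b^2\ge2h\log T$. The same pulls also cost at most $n$, hence at most $\min(1,\eta)\,n+\frac53b$. Bound $\min(1,\eta)$ by $\eta$ for each regular pull among them and by $1$ for each other pull. The last regular pull costs at most $1\le b/3$, and each later pull is not regular and costs at most $1$. This proves \eqref{eq:arm}.

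Summing \eqref{eq:arm} over the arms and using \eqref{eq:uv} gives
\[
\sum_kS_k\le\tfrac83U_i+Kw+2Q_i+2bK+\tfrac85\theta m\,(p-K).
\]
Finally, $m\le B/\delta_0+1$ and $\theta<\delta_0\le1$. Also $B^2\le(a+b)^2+2B\zeta$. By \eqref{eq:ab},
\[
\theta m\le\frac{B^2}{h\delta_0}+1\le\frac{a+b}{\sqrt2}+2\zeta+1\le\tfrac54b+2\zeta+1.
\]
So $\frac85\theta m\le2b+4\zeta+2$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm}}

Work on $G$. The interval $(\tau_{i-1},\nu_i]$ lies in segment $i$ and contains at most $T_i/p+1$ forced pulls of each arm. One gap is zero, so $\sum_k\Delta_k^{(i)}\le K-1\le\gamma p$. Splitting these steps into regular, unlucky and forced ones, we obtain for every $i\le M$
\begin{equation}
\label{eq:prompt}
R_i\le\sum_{\tau_{i-1}<t\le\nu_i}\Delta_{A_t}^{(i)}+(\tau_i-\nu_i)
\le U_i+Q_i+\gamma T_i+\sum_k\Delta_k^{(i)}+(\tau_i-\nu_i).
\end{equation}
For $i=M$ the last term is zero. For $i<M$, Lemma~\ref{lem:alarm}(a) leaves two possibilities. Either $\tau_i-\nu_i\le m_ip\le p(2b/\delta^{(i)}+1)$ and we use \eqref{eq:prompt}, or Lemma~\ref{lem:short} applies and we use $Kw\le\gamma T_i$ and $\delta^{(i)}\le1$. In both cases
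\begin{equation}
\label{eq:both}
R_i\le\tfrac83U_i+\sum_k\Delta_k^{(i)}+\gamma T_i+p\Big(\frac{2b}{\delta^{(i)}}+4\zeta+2\Big)+2Q_i+1.
\end{equation}

By Lemma~\ref{lem:noise}, $\mathcal R(T)\le\sum_i\E[R_i\mathbb I\{G\}]+\frac12$. For $i<M$, apply Lemmas~\ref{lem:noise} and~\ref{lem:ucb} to \eqref{eq:both}. By \eqref{eq:size},
\[
\tfrac83c_T\le8\log T,\qquad \E[4\zeta+2]\le\sqrt{2\pi w}+2\le3\sqrt w,\qquad \E[2Q_i+1]\le2.
\]
For $i=M$, apply Lemma~\ref{lem:ucb} to \eqref{eq:prompt}, noting that $c_T\le8\log T$ because $T\ge2L\ge8$. Since $p\le K/\gamma$ and $\sum_iT_i=T$, adding these bounds proves \eqref{eq:strong}.

To deduce \eqref{eq:orig}, note that $2b/\delta^{(i)}<w/2$ by \eqref{eq:ab} and $3\sqrt w\le w/2$ by \eqref{eq:size}. Therefore
\[
\frac{2b}{\delta^{(i)}}+3\sqrt w\le2\min\Big(\frac w2,\ \Big\lceil\frac b{\delta^{(i)}}\Big\rceil+3\sqrt w\Big).
\]
Each remaining term of \eqref{eq:strong} is at most its counterpart in \eqref{eq:orig}. \qed

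\end{document}
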